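# ENTROPY ESTIMATION FROM SENSOR PAIRS: MINIMAX RATES WITH AND WITHOUT SENSOR LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $N$ sensors produces one reading for each ordered pair of sensors. Nearest neighbor entropy estimators pool these readings and ignore which sensors produced them. We determine the best accuracy attainable with and without the sensor labels. We assume that the sensors are independent and identically distributed, that a reading has an $s$-Hölder density bounded away from zero on the $d$-dimensional torus, and that one sensor determines at most $\kappa$ dimensions of a reading. For all known $s>0$ and $0\le\kappa\le d$, we find the minimax mean absolute error for Shannon entropy up to constant factors. Pooling can double the smoothness needed for the rate $N^{-1/2}$. For pooled reciprocal readings the rate contains the term $N^{-9s/(3s+\kappa+d)}$, which comes from triangles of sensors. We prove that this term is necessary by a construction on a finite affine plane.

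***Index Terms*—** Entropy estimation, dyadic data, sensor networks, minimax lower bounds, U-statistics

## 1. INTRODUCTION

Entropy is a common criterion for fusing sensor data, and its use requires knowing how accurately it can be estimated. Sricharan, Raich and Hero [1] give the bias, variance and limiting distribution of a $k$-nearest neighbor ($k$-NN) entropy estimator based on $T$ independent samples. They apply it to the $T=14\times13$ signal strengths exchanged by 14 randomly deployed sensors. Such readings need not be independent. Links with a common sensor share its position and hardware, and the two directions of a link share a propagation path.

We ask how far any estimator can go on data of this kind. The $k$-NN estimator sees only the unordered list of readings, whatever the choice of $k$, weights or data split. We therefore compare the best estimator that sees this list with the best estimator that also sees the sensor labels. Their errors can differ by a power of $N$.

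Section 2 describes the estimation tasks. Section 3 defines the estimators and states the rates. We prove the upper bounds in Section 4 and the lower bounds in Section 5, and conclude in Section 6.

## 2. FUSION TASKS

Sensor $i$ has an unobserved state $\mathbf U_i$, and $\mathbf U_1,\dots,\mathbf U_N$ are i.i.d. Given the states, the pairs of readings $(\mathbf Y_{ij},\mathbf Y_{ji})$, $i<j$, are independent. The law of a pair depends only on $(\mathbf U_i,\mathbf U_j)$, through an unknown rule that treats the two sensors symmetrically. This is the standard model for dyadic data [2]. The network is *reciprocal* if $\mathbf Y_{ij}=\mathbf Y_{ji}$. Our target is
$$H(f)=-\int f\log f,$$
where $f$ is the density of $\mathbf Y_{12}$.

### 2.1. Labelled readings

In the *labelled* task, the array $(\mathbf Y_{ij})_{i\ne j}$ is observed with its indices.

### 2.2. Pooled readings

In the *pooled* task, only the multiset of all $T=N(N-1)$ readings is observed, as in [1]. In the *reciprocal pooled* task, the network is known to be reciprocal and the multiset $\{\mathbf Y_{ij}:i<j\}$ is observed. A *link* is an unordered pair of sensors in this last task, and an ordered pair otherwise.

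## 3. ENTROPY ESTIMATION

For $T$ independent samples, smooth integral functionals of an $s$-smooth density have minimax rate $T^{-1/2}+T^{-4s/(4s+d)}$. This theory was developed by Bickel and Ritov [3], Birgé and Massart [4], Kerkyacharian and Picard [5], and Tchetgen et al. [6]. Berrett et al. [7] show that weighted $k$-NN entropy estimators are efficient for sufficiently smooth densities.

For dyadic data, the closest work concerns the density itself. Graham et al. [8] show that kernel estimators can converge at rate $N^{-1/2}$. Cattaneo et al. [9] obtain minimax uniform rates under regularity conditions on the conditional densities. Skeja and Olhede [10] estimate the entropy of a graphon, which is a different target.

With labels, the independent theory applies to $\lfloor N/2\rfloor$ disjoint links and gives the rate $N^{-1/2}$ for $s\ge d/4$. Our results lower this threshold to $d/12$ when the density of a reading given one sensor is bounded. They also give matching lower bounds for every degree of dependence. We know of no earlier minimax rates for entropy in any of the three tasks.

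Several ingredients are borrowed. Truncated multiresolution U-statistics come from [5, 6], and rounding to shifted grids is used in reproducible learning [11]. Moment-matching priors are standard in entropy lower bounds [12]. The ambiguity between clustering and heterogeneity in count data goes back to Feller [13], and Section 5.4 builds on the formal Poisson–normal mixture of [14].

### 3.1. Preliminaries

**Notation.** Readings lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A *level-$j$ cube* is a dyadic cube of side $2^{-j}$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. We write $\mathbb V$ for variance and TV for total variation distance. Constants in $\lesssim$ and $\asymp$ depend only on $s,d,\kappa,L$.

Let $\mathcal F$ be the set of densities with $f\ge1/L$ and $\|f\|_{C^s}\le L$. A network is *admissible* if $f\in\mathcal F$ and, almost surely, for every $j\ge 0$ and every level-$j$ cube $Q$,
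$$\Pr(\mathbf Y_{12}\in Q\mid \mathbf U_i)\le L\,2^{-(d-\kappa)j},\qquad i=1,2. \tag{1}$$
For $\kappa=0$, this says that the density of a reading given one sensor is bounded. For $\kappa=d$ it is no restriction. For integer $\kappa$ it holds if some $d-\kappa$ coordinates of a reading have conditional density at most $L$.

Fix an even, smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $A_j$ be convolution with this kernel at bandwidth $2^{-j}$, and put
$$P_j=2A_j-A_j^2\quad(j\ge0),\qquad P_{-1}=0,\qquad \Delta_j=P_j-P_{j-1}.$$
The kernel $P_j(x,\cdot)$ is $O(2^{dj})$ and is supported on $O(1)$ level-$j$ cubes. The operators $P_j$ are uniformly bounded on $L^2$ and on $C^s$. Since $I-P_j=(I-A_j)^2$ and $A_j$ is self-adjoint,
$$\|u-P_ju\|_\infty\lesssim2^{-sj}\|u\|_{C^s},\qquad \Big|\int v\,\Delta_ju\Big|\lesssim2^{-2sj}\|u\|_{C^s}\|v\|_{C^s}. \tag{2}$$
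We also use the standard product inequality
$$\|uv\|_{C^s}\lesssim\|u\|_\infty\|v\|_{C^s}+\|u\|_{C^s}\|v\|_\infty. \tag{3}$$

### 3.2. Estimators

Let $R\in[N^{-1/2},1)$ be a target accuracy, and define the real number $J$ by $2^{-2sJ}=R$.

**Powers of the density.** To estimate $\int af^p$ for a known function $a$ and $p\ge4$, let $\mathcal J$ be the set of $(j_1,\dots,j_p)\in\mathbb N_0^p$ whose decreasing rearrangement satisfies
$$j_{(1)}\le J,\qquad 9j_{(1)}+6j_{(3)}\le10J,\qquad j_{(4)}\le J/2. \tag{4}$$
For measures $\mu_1,\dots,\mu_p$, put
$$M(\mu_1,\dots,\mu_p)=\sum_{\mathcal J}\int a\prod_{l=1}^p\Delta_{j_l}\mu_l .$$
Call a tuple of links $(e_1,\dots,e_p)$ *disjoint* if no two of them share a sensor. The statistic $\mathbf M_{\rm lab}$ is the average of $M(\delta_{\mathbf Y_{e_1}},\dots,\delta_{\mathbf Y_{e_p}})$ over disjoint tuples. The statistic $\mathbf M_{\rm pool}$ has the same denominator, but its numerator sums over all tuples of distinct links. It can be computed without labels.

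**Entropy, given a pilot.** For $g\in\mathcal F$, expand $u\mapsto-u^{-3}\log u$ about $g(x)$ to order $r_0=\lceil6d/\min(s,1)\rceil$, and multiply by $u^4$. This gives
$$H(f)=\sum_{p=4}^{r_0+4}\int a_{p,g}f^p+O(\|f-g\|_\infty^{r_0+1}),\qquad\|a_{p,g}\|_{C^s}\lesssim1. \tag{5}$$
Let $\hat{\mathbf H}(g)$ be this sum with each integral replaced by $\mathbf M_{\rm lab}$ or $\mathbf M_{\rm pool}$, according to the task.

**The pilot.** Without labels we cannot split the sensors to obtain an independent pilot. We use rounding instead. Take the finest dyadic partition with $b\le N^{1/12}$ cubes. Let $\mathbf z_Q$ be $b^2$ times the fraction of readings in $Q$. For $t=0,\dots,4b-1$, choose $\mathbf g_t\in\mathcal F$ satisfying
$$\Big\lfloor b^2\int_Q\mathbf g_t+\frac t{4b}\Big\rfloor=\Big\lfloor\mathbf z_Q+\frac t{4b}\Big\rfloor\quad\text{for all }Q.$$
The choice is made by a fixed rule depending only on $t$ and the integers on the right. If there is no solution, take $\mathbf g_t=1$. The estimator $\hat{\mathbf H}$ is a median of the $4b$ values $\hat{\mathbf H}(\mathbf g_t)$, clipped to $[-\log L,0]$.

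### 3.3. Main results and consequences

Let $\mathcal R_{\rm lab}$, $\mathcal R_{\rm pool}$ and $\mathcal R_{\rm rec}$ denote $\inf\sup\mathbb E|\hat{\mathbf H}-H(f)|$ in the labelled, pooled and reciprocal pooled tasks. The infimum is over all estimators, possibly randomized. The supremum is over the admissible networks of the task.

Throughout, $s>0$, $d\ge1$ and $0\le\kappa\le d$ are fixed, $L$ is sufficiently large in terms of them, and $N\to\infty$. The estimators may depend on these parameters.

**Theorem 3.1.** *With labels,*
$$\mathcal R_{\rm lab}\asymp N^{-1/2}+N^{-\frac{4s}{4s+\kappa}}+N^{-\frac{8s}{4s+d}}.$$
*The same rate holds over reciprocal networks.*

**Theorem 3.2.** *For pooled readings,*
$$\mathcal R_{\rm pool}\asymp N^{-1/2}+N^{-\frac{2s}{2s+\kappa}}+N^{-\frac{4s}{2s+d}}.$$

**Theorem 3.3.** *For pooled readings of a reciprocal network,*
$$\mathcal R_{\rm rec}\asymp N^{-1/2}+N^{-\frac{2s}{2s+\kappa}}+N^{-\frac{8s}{4s+d}}+N^{-\frac{9s}{3s+\kappa+d}}.$$

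In each case the estimator of Section 3.2 attains the rate, with $R$ equal to the largest term. The lower bounds also apply to root mean squared error.

The theorems give the following thresholds.

| Task | The rate $N^{-1/2}$ is attainable if and only if |
|---|---|
| Labelled | $s\ge\max(\kappa/4,\ d/12)$ |
| Reciprocal pooled | $s\ge\max(\kappa/2,\ d/12)$ |
| Pooled | $s\ge\max(\kappa/2,\ d/6)$ |

Thus every estimator that pools all $T$ readings, including every weighted $k$-NN estimator, needs at least twice the smoothness that suffices with labels.

The last term of Theorem 3.3 strictly dominates the other three exactly when
$$\frac{d+12s}8<\kappa<\frac{2d-12s}7 .$$
This range is nonempty when $d>20s$. For example, $(s,d,\kappa)=(1,40,8)$ gives the rate $N^{-3/17}$.

For scalar readings with $s\ge1$, as in [1], all three rates equal $N^{-1/2}\asymp T^{-1/4}$. Accuracy $T^{-1/2}$ is therefore impossible uniformly over admissible networks. This does not contradict the theorems of [1], which assume independence, or its detection threshold, which is calibrated on a fixed deployment.

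## 4. UPPER BOUNDS

Fix $p\ge4$ and $a$ with $\|a\|_{C^s}\lesssim1$. In all three tasks, the choice of $R$ gives
$$N^{-1}\le R^2,\qquad2^{\kappa J}\le N^2R^2,\qquad2^{dJ}\le N^4R^2. \tag{6}$$
Define
$$\alpha_j=\frac{2^{\kappa j}}N,\qquad\beta_j=\frac{2^{dj}}{N^2},\qquad\gamma_j=\alpha_j+\beta_j,\qquad v_j=\frac{2^{\kappa j}}{N^2}+\frac{2^{dj}}{N^4}.$$
We call the $p$ positions of a multi-index *slots*, and rank them by decreasing level, breaking ties by position.

### 4.1. Bias

**Lemma 4.1.** $|\mathbb E\mathbf M_{\rm lab}-\int af^p|\lesssim R$.

*Proof.* Disjoint links are independent, so $\mathbb E\mathbf M_{\rm lab}=M(f,\dots,f)$. The sum over all multi-indices converges absolutely to $\int af^p$, so we must bound the terms outside $\mathcal J$.

Fix the three leading slots, the leading level $j$, the third level $i$, and all lower levels. Membership in $\mathcal J$ does not depend on the second level, which ranges over an interval in $[i,j]$. Summing over it gives a factor with sup norm $O(2^{-si})$ and $C^s$ norm $O(1)$. By (2) and (3), the resulting term is
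$$O\big(2^{-s(2j+i+j_{(4)}+\dots+j_{(p)})}\big).$$
The terms with $j>J$ sum to $O(2^{-2sJ})$, and so do those with $j_{(4)}>J/2$. If $9j+6i>10J$, then $j>2J/3$, and these terms sum to at most a constant times
$$\sum_{j>2J/3}2^{-s(2j+(10J-9j)/6)}\lesssim2^{-2sJ}.\qquad\square$$

### 4.2. Variance

**Lemma 4.2.** $\mathbb V[\mathbf M_{\rm lab}]\lesssim R^2$.

*Proof.* Take $p$ disjoint groups of $\lfloor N/p\rfloor$ sensors. Let $\hat\mu_l$ be the empirical measure of the readings within group $l$. The statistic $\mathbf M_{\rm lab}$ is the average of $M(\hat\mu_1,\dots,\hat\mu_p)$ over permutations of the sensors. By Jensen's inequality, it suffices to bound the variance of the latter. The errors $\xi_l=\hat\mu_l-f$ are independent and centered.

*Covariance bounds.* Two links that share exactly one sensor are independent given its state. Hence the covariance operator $\Gamma$ of $\xi_l$ on $L^2$ satisfies
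$$\Gamma\lesssim N^{-1}\Sigma+N^{-2}I,\qquad\langle u,\Sigma u\rangle=\sum_{i=1}^2\mathbb E\big(\mathbb E[u(\mathbf Y_{12})\mid\mathbf U_i]\big)^2\le2L\|u\|_2^2.$$
By (1), $\mathbb E[|P_j(x,\mathbf Y_{12})|\mid\mathbf U_i]\lesssim2^{\kappa j}$, and its mean is $O(1)$.

Let $D$ be a difference of two operators $P_{j'}$ with $j'\le j$. Then the kernel of $D\Sigma D$ has diagonal $O(2^{\kappa j})$, and that of $D^2$ has diagonal $O(2^{dj})$. Both operators are positive and bounded, so their squared Hilbert–Schmidt norms are at most a constant times their traces. The covariance kernel $\Gamma_D$ of $D\xi_l$ therefore satisfies
$$\sup|\Gamma_D|\lesssim\gamma_j,\qquad\iint\Gamma_D^2\lesssim v_j. \tag{7}$$

*Numerical bounds.* Put $x=j/J\le1$ and $y=i/J$. From (6),
$$v_j\le2N^{2x-2}R^{2x}\le2R^2\,2^{-4s(J-j)},\qquad\gamma_i\le(N^{2y-1}+N^{4y-2})R^{2y}. \tag{8}$$
In particular $\gamma_i\le2R$ for $i\le J/2$. If $i\le j$ and $9j+6i\le10J$, then $y\le2/3$ and $x+2y\le2$. For $y>1/2$ this gives
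$$v_j\gamma_i\le4N^{2x+4y-4}R^{2x+2y}\le4R^{8-2x-6y}\le4R^{8/3}. \tag{9}$$
The final bound also holds for $y\le1/2$.

*Summation.* Divide $\mathcal J$ into blocks by fixing the three leading slots, the leading level $j$ and the third level $i$. Renumber the leading slots as $1,2,3$. Within a block the other levels vary independently over intervals. The block thus contributes $\int a\prod_lD_l\hat\mu_l$, where

- $D_1=\Delta_j$ and $D_3=\Delta_i$;
- $D_2=P_{j'}-P_{i'}$ with $i-1\le i'\le j'\le j$;
- for $l\ge4$, $D_l$ is an operator $P_{j''}$ with $j''\le J/2$.

Substitute $\hat\mu_l=f+\xi_l$. Each random term has the form $\int G\prod_{l\in S}D_l\xi_l$, with $S\ne\emptyset$ and $G=a\prod_{l\notin S}D_lf$.

If $S=\{l\}$, its standard deviation is $O(N^{-1/2}\|D_lG\|_2)=O(N^{-1/2}2^{-sj})$. For $l=1$ this follows from (2), and otherwise $G$ contains the factor $\Delta_jf$.

If $|S|\ge2$, its variance is $\iint G(u)G(u')\prod_{l\in S}\Gamma_{D_l}(u,u')\,du\,du'$. Apply Cauchy–Schwarz to the two lowest-numbered slots of $S$, and the sup bound in (7) to the others. Up to a constant, the standard deviation is at most
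$$\begin{cases}2^{-si}v_j^{1/2},&3\notin S,\\ (v_iv_j)^{1/4},&3\in S,\ \{1,2\}\not\subset S,\\ (v_j\gamma_i)^{1/2},&\{1,2,3\}\subset S.\end{cases}$$
By (8), the terms with $|S|=1$ and the first two cases sum over blocks to $O(R)$. By (9), the last case sums to $O((1+J)^2R^{4/3})=O(R)$. $\square$

### 4.3. The effect of pooling

**Lemma 4.3.** *In both pooled tasks,* $\mathbb E|\mathbf M_{\rm pool}-\mathbf M_{\rm lab}|\lesssim R$.

*Proof.* Fix the leading slot and its level $j$, and put $i(j)=\min\{j,(10J-9j)/6\}$. The conditions on the other levels involve only the thresholds $j-1$, $j$, $i(j)$ and $J/2$. They therefore describe a disjoint union of $O(1)$ products of intervals. After telescoping, this part of $M$ is a sum of $O(1)$ terms $\pm\int a\prod_lP_{j_l}\mu_l$, with
$$j_{(1)}\le j,\qquad j_{(3)}\le i(j),\qquad j_{(4)}\le J/2.$$

A tuple of links that is not disjoint forms one of $O(1)$ multigraph patterns. Build a spanning forest of the pattern by inserting edges in decreasing order of level and discarding those that close a cycle. Designate one root edge in each tree.

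To bound $\mathbb E\prod_l|P_{j_l}(x,\mathbf Y_{e_l})|$, first bound each discarded factor by $O(2^{dj_l})$. Then integrate out the leaves one at a time. By (1), each non-root forest edge contributes $O(2^{\kappa j_l})$, and each root contributes $O(1)$.

The pattern has two vertices for each root and one for each other forest edge. The denominator of $\mathbf M_{\rm pool}$ is of order $N^{2p}$. The expected absolute contribution of the pattern is therefore at most a constant times
$$\prod_{\text{non-root forest edges}}\alpha_{j_l}\prod_{\text{discarded edges}}\beta_{j_l}. \tag{10}$$
In both tasks $2^{\kappa J}\le NR$. As in (8), this gives $\alpha_j\le R\,2^{-2s(J-j)}$.

In the pooled task we also have $2^{dJ}\le N^2R$, so $\beta_j$ obeys the same bound. The product (10) is nonempty, so it is at most $\alpha_j+\beta_j$. Its sum over $j\le J$ is $O(R)$.

In the reciprocal pooled task the pattern is a simple graph. Hence there is a non-root forest edge, and the first two edges are never discarded. Edges after the third have $\beta_{j_l}\le2R$. Thus (10) is $O(\alpha_j+\alpha_j\beta_{i(j)})$. The sequence $\alpha_j\beta_{i(j)}$ grows with ratio $2^{\kappa+d}$ up to $j=2J/3$, and then decays with ratio $2^{\kappa-3d/2}$. Its sum is
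$$O\big(N^{-3}2^{2(\kappa+d)J/3}\big),$$
which is $O(R)$ because $R\ge N^{-9s/(3s+\kappa+d)}$. $\square$

### 4.4. Removing the pilot

Define $g_t^*$ by the same rule as $\mathbf g_t$, with $\mathbb E\mathbf z_Q$ in place of $\mathbf z_Q$. A solution exists, since $f$ is one. The function $g_t^*$ is deterministic, and its cube averages are within $1/b$ of those of $f$. Hence $\|g_t^*-f\|_\infty\lesssim b^{-\min(s,1)/d}$. By (5) and Lemmas 4.1–4.3,
$$\mathbb E|\hat{\mathbf H}(g_t^*)-H(f)|\lesssim R.$$

Since $\mathbb V[\mathbf z_Q]\lesssim b^3/N$, we have $|\mathbf z_Q-\mathbb E\mathbf z_Q|<1/(4b)$ for all $Q$, except with probability $O(b^6/N)=O(N^{-1/2})$. On this event, each cube changes the rounding for at most one $t$. So $\mathbf g_t\ne g_t^*$ for at most $b$ values of $t$.

At least $2b$ of the estimates are as far from $H(f)$ as their median, and at least $b$ of these have $\mathbf g_t=g_t^*$. On the same event, therefore,
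$$|\hat{\mathbf H}-H(f)|\le\frac1b\sum_{t=0}^{4b-1}|\hat{\mathbf H}(g_t^*)-H(f)|.$$
Off this event the error is at most $\log L$. Taking expectations proves the three upper bounds. $\square$

## 5. LOWER BOUNDS

We use Le Cam's method with two priors. Suppose that the two laws of the data are within TV distance $1/2$. Suppose also that the entropy concentrates, to within $o(r)$, at two values a distance $r$ apart. Then the minimax risk is $\gtrsim r$. The priors may give mass $o(1)$ to inadmissible networks, since conditioning removes it.

We also use Poisson approximation [15]. If each of a number of i.i.d. trials has a non-null outcome with probability $\pi$, the counts of the non-null outcomes are within TV distance $\pi$ of independent Poisson variables with the same means.

Below, $\eta>0$ is a sufficiently small constant. Constants written $C$ do not depend on $\eta$, while other implied constants may.

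### 5.1. Reduction to symbols

Fix a smooth probability density $\psi$ with compact support in $(0,1)^d$. Let $h=2^{-m}$ and $\Psi(y)=\psi(2^my\bmod1)$. Group the level-$m$ cubes into $K$ classes $\mathcal S_1,\dots,\mathcal S_K$ of equal volume, and define the densities
$$g_l=K\Psi1_{\mathcal S_l}\quad(1\le l\le K),\qquad g_0=\frac{1-\eta\Psi}{1-\eta}.$$
We will construct networks of symbols $\mathbf Z_{ij}\in\{0,\dots,K\}$ with
$$\Pr(\mathbf Z_{12}=l)=\eta(1+\theta_l)/K,\qquad1\le l\le K. \tag{11}$$
The readings are drawn independently from $g_{\mathbf Z_{ij}}$, with one draw per unordered pair in a reciprocal network. The pooled readings are then a randomization of the counts of the symbols $1,\dots,K$.

Let bars denote averages over $l$. The density of a reading is
$$f_\theta=1+\eta\theta_l\Psi-\eta\bar\theta g_0\quad\text{on }\mathcal S_l.$$
If $|\theta_l|\le2\epsilon$ and $\epsilon\le h^s$, then $\|f_\theta-1\|_{C^s}\le C\eta$, so $f_\theta\in\mathcal F$. If the $\theta_l$ are also i.i.d. and centered, expanding $(1+u)\log(1+u)$ gives
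$$H(f_\theta)=-c_2\mathbb E\theta_1^2+c_3\mathbb E\theta_1^3+O(\epsilon^4)+O_P(\epsilon^2K^{-1/2}), \tag{12}$$
where $c_2=\frac{\eta^2}2\int\psi^2$ and $c_3=\frac{\eta^3}6\int\psi^3$ are positive.

We use two groupings. In the *fine* grouping, each class is one cube and $K=2^{dm}$.

For the *coarse* grouping, describe a cube by $m$ rounds of $d$ binary digits. Mark $\lfloor\kappa j\rfloor-\lfloor\kappa(j-1)\rfloor$ digits in round $j$, and let a class consist of the cubes with the same marked digits. Then $K=2^{\lfloor\kappa m\rfloor}$. Each $g_l$, $l\ge1$, gives every level-$j$ cube mass at most $\|\psi\|_\infty2^{(\kappa-d)j}$, and $g_0\le2$. So (1) holds automatically for this grouping.

All networks below are reciprocal except those in Section 5.4. A lower bound for reciprocal pooled data also holds in the pooled task, where the same multiset is observed twice.

### 5.2. Bounds that hold with labels

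Consider $n$ i.i.d. symbols with law (11). Compare $\theta=0$ with independent uniform signs $\theta_l=\pm\epsilon$, where $\epsilon=h^s$. After Poisson approximation, the $\chi^2$ divergence is $\cosh^K(n\eta\epsilon^2/K)-1$. The TV distance is thus at most $C\eta$ when $n^2\epsilon^4\le K$. Take the smallest such $m$. By (12), the entropies are separated by order $\epsilon^2$ provided $K\to\infty$. This is the classical argument of [4], and we apply it twice.

First, give the $n=\binom N2$ links independent symbols and use the fine grouping. Condition (1) holds because $f_\theta\le2$. The lower bound is $N^{-8s/(4s+d)}$.

Second, for $\kappa>0$, give the $n=N$ sensors independent symbols and use the coarse grouping. Each link copies the symbol of a randomly chosen endpoint, so the labelled array is a randomization of the sensor symbols. The lower bound is $N^{-4s/(4s+\kappa)}$. For $\kappa=0$ this term is below $N^{-1/2}$.

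Finally, use the sensor construction with $m=0$ and $K=1$, and compare $\theta=1/2$ with $\theta=1/2+N^{-1/2}$. The Kullback–Leibler divergence is at most $C\eta$. The smooth function $\theta\mapsto H(f_\theta)$ is strictly concave with its maximum at zero, so the entropies differ by order $N^{-1/2}$. This completes the proof of Theorem 3.1.

### 5.3. Links that share a sensor

**Proposition 5.1.** *Both pooled risks are* $\gtrsim N^{-2s/(2s+\kappa)}$.

The idea is to move part of the randomness of the sensors into the density $f$. A stopping time keeps $f$ in the Hölder ball without the loss of a logarithm.

*Proof.* We may assume $\kappa>0$. Use the coarse grouping, and put $t=\eta N/K$ and $\epsilon=t^{-1/2}$. Take the largest $m$ with $\epsilon\le h^s$, so that $\epsilon^2\asymp N^{-2s/(2s+\kappa)}$. Let $W$ have a fixed density $\rho$ supported on $[0,1/2]$, with $\sqrt\rho$ Lipschitz on $\mathbb R$. Put $w=\mathbb EW$.

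*The network.* Each sensor is a source or a receiver with equal probability. A source is tuned to symbol $l$ with probability $2t_l/N$, and is otherwise untuned. It carries an independent strength $W$.

A link between a receiver and a source tuned to $l$ shows $l$ with probability $W$. A link between two receivers shows $l$ with probability $4u_l/N$. In all other cases the symbol is zero. Thus
$$\Pr(\mathbf Z_{12}=l)=(wt_l+u_l)/N.$$

*The priors.* Under the first prior, $t_l=t$ and $u_l=(1-w)t$, so $\theta=0$.

For the second, let $S_1,\dots,S_K$ be independent compound Poisson processes with rate one and jumps distributed as $W$. Put
$$\tau_l=t\wedge\inf\{x:|S_l(x)-wx|\ge\sqrt t\},\qquad t_l=t-\tau_l,\qquad u_l=(1-w)t+S_l(\tau_l).$$
Then $\theta_l=(S_l(\tau_l)-w\tau_l)/t$ is centered, and $|\theta_l|\le2\epsilon$. Optional stopping gives $\mathbb E\theta_l^2=\mathbb EW^2\,\mathbb E\tau_l/t^2$. We also have $\mathbb E\theta_l^2\ge\Pr(\tau_l<t)/t$. Together these imply $\mathbb E\theta_l^2\gtrsim\epsilon^2$, so by (12) the entropies are separated by order $\epsilon^2$.

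*The counts.* The number $n$ of receivers has the same law under both priors. Condition on it, and assume $|n-N/2|\le2\sqrt N$, which fails with probability at most $1/16$. Put
$$n'=2n(n-1)/N,\qquad r=2(N-n)/N.$$
Both $n'/n$ and $r$ are $1+O(N^{-1/2})$.

Apply Poisson approximation to the tuned sources and to the links between receivers, at a cost of $C\eta$. The count of symbol $l$ becomes a $\mathrm{Poi}(n'u_l)$ variable plus a sum of $\mathrm{Poi}(rt_l)$ independent $\mathrm{Bin}(n,W)$ variables. Both priors contain an independent $\mathrm{Poi}(n'(1-w)t)$ summand, which we may drop.

Let $a_x$ and $b_x$ be the probability mass functions of $\mathrm{Poi}(n'W)$ and $\mathrm{Bin}(n,W)$. Consider two laws for $K$ independent Poisson processes on $[0,t]$ with marks $(W,X)$.

- Under $\mathsf A$, the rate is one, $W\sim\rho$, and $X\mid W\sim\mathrm{Poi}(n'W)$.
- Under $\mathsf B$, the rate is $r$, $X\sim(b_x)$, and $W\mid X$ has the same law as under $\mathsf A$.

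Keep process $l$ up to the time $\tau_l$ computed from its $W$ marks. Continue it with a fresh process of law $\mathsf B$, and add up all its $X$ marks. Applied to $\mathsf A$, this operation produces the counts under the second prior. Applied to $\mathsf B$, it produces the counts under the first prior, by the strong Markov property. The distance between the counts is therefore at most $\mathrm{TV}(\mathsf A,\mathsf B)$. The Hellinger bound for Poisson processes gives
$$\mathrm{TV}(\mathsf A,\mathsf B)^2\le Kt\sum_x\big(\sqrt{a_x}-\sqrt{rb_x}\big)^2. \tag{13}$$

For $x\le n$,
$$a_x=\frac{\mathbb E\rho(G_x/n')}{n'},\qquad b_x=\frac{\mathbb E\rho(B_x)}{n+1},$$
where $G_x\sim\mathrm{Gamma}(x+1)$ and $B_x\sim\mathrm{Beta}(x+1,n-x+1)$. Both $G_x/n'$ and $B_x$ are within $CN^{-1/2}$ of $x/n$ in $L^2$. Since $\sqrt\rho$ is Lipschitz, both square roots in (13) are within $C/N$ of $\sqrt{\rho(x/n)/n}$. Moreover,
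$$\sum_{x>n}a_x\le\Pr(\mathrm{Poi}(n'/2)>n)\le C/N.$$
Hence (13) is at most $CKt/N=C\eta$. The total distance is at most $1/16+C\sqrt\eta$. $\square$

### 5.4. The two directions of a link

**Proposition 5.2.** $\mathcal R_{\rm pool}\gtrsim N^{-4s/(2s+d)}$.

*Proof.* Use the fine grouping, and put $\lambda=T\eta/K$ and $\epsilon=\lambda^{-1/2}$. Take the largest $m$ with $\epsilon\le h^s$, so that $\epsilon^2\asymp N^{-4s/(2s+d)}$.

Let the pairs $(\mathbf Z_{ij},\mathbf Z_{ji})$ be i.i.d. and independent of the states, so that (1) holds. A pair equals $(l,l)$ with probability $t_l/T$, equals each of $(l,0)$ and $(0,l)$ with probability $u_l/T$, and equals $(0,0)$ otherwise. Taking $u_l=\lambda(1+\theta_l)-t_l$ gives (11).

Up to TV distance $C\eta$, the counts are independent variables $X_l=\mathrm{Poi}(u_l)+2\,\mathrm{Poi}(t_l/2)$. They satisfy
$$\mathbb E(1+z)^{X_l}=\exp\{\lambda(1+\theta_l)z+t_lz^2/2\}. \tag{14}$$

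Under the first prior, $\theta_l=0$ and $t_l=\lambda/2$. For the second, take independent standard Brownian motions $B_l$ and put
$$\tau_l=\tfrac\lambda2\wedge\inf\{x:|B_l(x)|=\sqrt\lambda\},\qquad\theta_l=B_l(\tau_l)/\lambda,\qquad t_l=\tfrac\lambda2-\tau_l.$$
Here $u_l\ge0$ once $\lambda\ge4$. Since $\mathbb E\exp\{zB_l(\tau_l)-\tau_lz^2/2\}=1$, the two priors give exactly the same average of (14).

As before, $\theta_l$ is centered, $|\theta_l|\le\epsilon$ and $\mathbb E\theta_l^2\gtrsim\epsilon^2$. Equation (12) gives the required separation. $\square$

This completes the proof of Theorem 3.2.

### 5.5. Triangles

**Proposition 5.3.** $\mathcal R_{\rm rec}\gtrsim N^{-9s/(3s+\kappa+d)}$.

We construct a network in which the three links of a triangle occasionally fall in the same cube. Without labels, these coincidences look like skewness of $f$, which enters the entropy through the cubic term of (12).

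*Proof.* We may assume $\kappa>0$ and $2d>7\kappa+12s$. Otherwise the claim follows from Section 5.2 or Proposition 5.1. Use the fine grouping, and put
$$n=\tbinom N2,\qquad\lambda=n\eta/K,\qquad\epsilon=h^s,\qquad q=2^{\lceil(d-\kappa)m\rceil}.$$
Take the largest $m$ with $N^3/q\le\delta K(\lambda\epsilon)^3$, where $\delta$ is a small constant chosen in Step 5. Then $h\asymp N^{-3/(3s+\kappa+d)}$, and
$$N^3/q\asymp K\lambda^3\epsilon^3\to\infty,\qquad N^4/q^2\asymp K\lambda^5\epsilon^6. \tag{15}$$
We also have
$$\lambda\asymp h^{(d-2\kappa-6s)/3},\qquad\frac{N^5}{q^3}\asymp h^{(4d-14\kappa-15s)/3},\qquad\frac{KN^4}{q^4}\asymp h^{(5d-16\kappa-12s)/3}. \tag{16}$$
All three exponents are positive by our assumption. In particular $N=o(q)$.

**Step 1: the network.** The plane $\mathbb F_q^2$ has $q^2$ nonvertical lines, and $K$ divides $q^2$ because $\kappa<d/2$. Color these lines with $1,\dots,K$, using each color equally often. The coloring is drawn uniformly at random as part of the prior, independently of $\theta$.

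The state of a sensor is a uniform point of the plane together with a uniform type in $\{1,2,3\}$. If two sensors have different first coordinates and different types, their link is *active* with probability $\eta^2$. All other links are inactive. The overall probability of being active is $\pi=\frac23\eta^2(1-1/q)$.

An active link shows the color of the line through its endpoints. An inactive link shows $l\ge1$ with probability
$$\frac{\eta(1+\theta_l)-\pi}{K(1-\pi)},$$
and shows zero otherwise. The line of an active link is uniform, so (11) holds for every such coloring.

**Step 2: admissibility.** Identify the colors with the level-$m$ cubes. Fix a point of the plane and a level-$j$ cube $Q$ with $j\le m$. Among the $q$ nonvertical lines through the point, the number with color in $Q$ is hypergeometric with mean $q2^{-dj}$.

Put $x_j=C_0q2^{(\kappa-d)j}$ with $C_0\ge2e$. This number reaches $x_j$ with probability at most
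$$(eq2^{-dj}/x_j)^{x_j}\le2^{-(1+\kappa j)x_j}.$$
Since $0<\kappa<d$ and $x_j\ge C_02^{(d-\kappa)(m-j)}$, we have $(1+\kappa j)x_j\ge c'C_0m$ for some $c'=c'(d,\kappa)>0$. There are $O(2^{3dm})$ pairs of a point and a cube. For large $C_0$, all these numbers are therefore below their bounds with probability $1-o(1)$.

Given one sensor, each line through it receives the other sensor with probability $1/q$. For such a coloring, active links thus contribute at most $C_02^{(\kappa-d)j}$ to (1) when $j\le m$. For $j>m$, multiply the level-$m$ bound by $\|\psi\|_\infty2^{-d(j-m)}$. Inactive links have bounded density. Hence (1) holds.

**Step 3: clumps.** A *clump* is the nonempty set of active links on a line. Let $\mathcal E$ be the event that no nonvertical line contains five sensors. By (16), $\Pr(\mathcal E^c)\le N^5/q^3=o(1)$. Among any four sensors two have the same type, so on $\mathcal E$ every clump has at most five links.

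Let $n_b$ be the number of clumps with $b$ links. Let $X_r$ count the sets of $r$ active links that lie on one line and span at most four sensors. On $\mathcal E$,
$$X_r=\sum_{b=r}^5\binom br n_b,\qquad1\le r\le5. \tag{17}$$

Write $X_r=\sum_A\chi_A$ according to the set $A$ of sensors spanned. The variables $\chi_A$ are bounded. Their law given any one sensor does not depend on its state, by invariance under translations and permutations of types. So $\chi_A$ and $\chi_{A'}$ are independent when $|A\cap A'|\le1$.

Suppose $|A\cap A'|\ge2$ and $\chi_A\chi_{A'}\ne0$. Then either $A\cup A'$ lies on one nonvertical line, or $A$ and $A'$ lie on two such lines and all shared sensors sit at their intersection. These events have probabilities at most $q^{2-|A\cup A'|}$ and $q^{4-|A|-|A'|}\le q^{2-|A\cup A'|}$. Since $N\le q$, it follows that
$$\mathbb V[X_1]\le n\pi,\qquad\mathbb EX_r+\mathbb V[X_r]\le C\begin{cases}N^3/q,&r=2,3,\\N^4/q^2,&r=4,5.\end{cases} \tag{18}$$
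Counting active triangles on a line gives $\mathbb EX_3\gtrsim N^3/q$. By (15) and (18), the same lower bound holds for $\mathbb E[X_3\mid\mathcal E]$.

Put $\rho_b=\mathbb E[n_b\mid\mathcal E]/K$ for $2\le b\le5$. Define $\rho_1$ by $\sum_{b=1}^5b\rho_b=n\pi/K$. It is positive for large $N$.

**Step 4: independent counts.** Fix $\theta$ with $|\theta_l|\le\epsilon$, and average over the coloring. We make three replacements.

(a) Given the states and the active links, the colors of the clumps are at most $n$ draws without replacement from $q^2$ balls of $K$ colors. By Stam's inequality [16], their Kullback–Leibler divergence from independent uniform colors is at most
$$\frac{(K-1)n(n-1)}{2(q^2-1)(q^2-n+1)}.$$
This is $o(1)$ by (16), so we make the colors independent.

(b) Apply Poisson approximation to the $n-X_1$ inactive links, and replace $n-X_1$ in the Poisson means by $n(1-\pi)$. The total cost is at most $C\eta$, by (18) and the bound $\mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le|u-u'|/\sqrt u$ applied to the total count. The inactive links now contribute independent counts $B_l\sim\mathrm{Poi}(\mu_l)$, independent of the clumps, where
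$$\mu_l=\lambda(1+\theta_l)-n\pi/K\in[\lambda/2,2\lambda].$$

(c) Condition on $\mathcal E$, and replace the $n_b$ by independent variables $n_b'\sim\mathrm{Poi}(K\rho_b)$. To bound the cost, add one uniformly colored clump of size $b$ to the vector $(B_l)$. The likelihood ratio is
$$\frac1K\sum_l\frac{B_l(B_l-1)\cdots(B_l-b+1)}{\mu_l^b},$$
whose variance is at most $C/(K\lambda^b)$. Adding further independent clumps cannot increase TV distance. The replacement therefore costs at most
$$C\sum_{b=1}^5\frac{\mathbb E[\,|n_b-n_b'|\mid\mathcal E\,]}{\sqrt{K\lambda^b}}.$$
Invert the triangular system (17) and apply (18) and (15). The numerators are $O(\sqrt{K\lambda^3\epsilon^3})$ for $b=2,3$ and $O(\sqrt{K\lambda^5\epsilon^6})$ for $b=4,5$, so these four terms tend to zero. For $b=1$ the numerator is at most $C\sqrt{n\pi}+o(N)$, which contributes $C\sqrt\eta+o(1)$.

After these replacements the $K$ counts are independent given $\theta$. The generating function of count $l$, evaluated at $1+z$, is
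$$\exp\Big\{\mu_lz+\sum_b\rho_b\big((1+z)^b-1\big)\Big\}=\exp\Big\{\lambda(1+\theta_l)z+\sum_{r=2}^5a_r(\lambda\epsilon z)^r\Big\}, \tag{19}$$
where $a_r=\mathbb E[X_r\mid\mathcal E]/(K\lambda^r\epsilon^r)$. By (15) and Step 3,
$$a_2=O(\lambda\epsilon),\qquad1\lesssim a_3\le C\delta,\qquad a_4=O(\lambda\epsilon^2),\qquad a_5=O(\epsilon). \tag{20}$$
The three types were introduced to exclude clumps of six links, whose coefficient here would be of order $1/\lambda$.

**Step 5: moment matching.** By (16), there is an integer $\ell\ge3$, depending only on $s,d,\kappa$, with $K\lambda^{\ell+1}\to0$. Let $\zeta$ be uniform on $[-1,1]$. For small $\delta$ and large $N$, there is a variable $\zeta'$ on $[-1,1]$ such that
$$\mathbb Ee^{x\zeta'}\qquad\text{and}\qquad\mathbb Ee^{x\zeta}\cdot\exp\Big\{\sum_{r=2}^5a_rx^r\Big\}$$
have the same Taylor coefficients through order $\ell$. To construct it, add to the density $1/2$ the polynomial of degree at most $\ell$ that gives the required moments. By (20), this polynomial is smaller than $1/2$ in absolute value. In particular,
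$$\mathbb E\zeta'=0,\qquad\mathbb E\zeta'^2=\mathbb E\zeta^2+2a_2,\qquad\mathbb E\zeta'^3=6a_3.$$

The first prior uses the network of Step 1, with the $\theta_l$ i.i.d. copies of $\epsilon\zeta$. The second uses i.i.d. link symbols, with the $\theta_l$ i.i.d. copies of $\epsilon\zeta'$. Apply Step 4 to the first and Poisson approximation to the second. Under each prior the counts are then i.i.d., and by (19) their factorial moments agree through order $\ell$.

For any function $\phi$ on $\mathbb N_0$ with $|\phi|\le1$, Newton's forward difference formula gives a polynomial of degree at most $\ell$ that differs from $\phi(x)$ by at most $2^{\ell+1}\binom x{\ell+1}$. Under either law, the mean of $\binom x{\ell+1}$ is the coefficient of $z^{\ell+1}$ in the generating function. This is $O(\lambda^{\ell+1})$. The two count vectors are therefore within TV distance $O(K\lambda^{\ell+1})=o(1)$. The original pooled data are within $C\sqrt\eta+o(1)$.

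Finally, $d>2s$, so both error terms in (12) are $o(\epsilon^3)$. The entropies concentrate at values that differ by
$$6c_3a_3\epsilon^3-2c_2a_2\epsilon^2\asymp\epsilon^3\asymp N^{-9s/(3s+\kappa+d)}.\qquad\square$$

Together with Section 5.2 and Proposition 5.1, this completes the proof of Theorem 3.3.

## 6. CONCLUSION

We found the minimax mean absolute error for estimating Shannon entropy from pairwise sensor readings, for Hölder densities bounded away from zero on a torus under the dependence condition (1). Pooling the readings creates three sources of error: links that share a sensor, the two directions of a link, and triangles. Each can imitate a change in the density, so no $k$-NN weighting or other correction can remove it without the labels. Retaining the labels and summing only over disjoint links attains the labelled rate.

Our estimators use the values of $s$, $\kappa$ and $L$, and were not designed for fast computation. We have not addressed adaptation to these parameters or readings on an unknown manifold.
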